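\documentclass{elsarticle}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\renewcommand{\P}{{\bf P}}
\newcommand{\sgn}{{\rm sgn}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Binomial laws are extremal in two Cox--Kemperman moment inequalities for $n$ independent centered random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Cox and Kemperman (1983) found the best constants comparing $\E|\xi_1+\dots+\xi_n|^\rho$ with $\sum\E|\xi_j|^\rho$ for $n=2$ independent centered summands. For every $n\ge2$ we find the best constant in the upper bound when $1<\rho<2$ and in the lower bound when $2<\rho<3$. Both are attained by identically distributed two-point summands. For $2<\rho<3$, the best constant in the lower bound that does not depend on $n$ is a normalized Poisson moment.

We also replace Ruzankin's sufficient condition for the inequality $\E f(\xi)+\E f(\eta)\le\E f(\xi+\eta)$ to hold for all independent centered $\xi,\eta$ by a necessary and sufficient one, for differentiable $f$ with $f(0)=0$.
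\end{abstract}

\maketitle

\section{Introduction and formulation of the results}

Our starting point is a result for two summands. We quote the part that concerns us from Ruzankin (2014), with the brackets in $\psi$ corrected.

{\bf Theorem A} [Cox and Kemperman, 1983]. {\it
Suppose that $\xi$ and $\eta$ have finite moments of order $\rho$ and $\E(\xi|\eta)=\E(\eta|\xi)=0$. Put
$$\psi(\rho,z)=\frac{2^{\rho-1}(z+z^{\rho-1})+(1-z)^\rho}{(1+z)(1+z^{\rho-1})}.$$
Then
\begin{align*}
\E|\xi+\eta|^\rho&\le\Big(\max_{0\le z\le1}\psi(\rho,z)\Big)(\E|\xi|^\rho+\E|\eta|^\rho)\quad\mbox{if }1<\rho<2,\\
\E|\xi+\eta|^\rho&\ge\Big(\min_{0\le z\le1}\psi(\rho,z)\Big)(\E|\xi|^\rho+\E|\eta|^\rho)\quad\mbox{if }2<\rho<3.
\end{align*}
Both constants are attained by independent $\xi$ and $\eta$.
}

For $\rho\ge3$ the lower bound holds with constant $1$. This is a case of the inequality
\begin{equation}\label{super}
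\E f(\xi)+\E f(\eta)\le\E f(\xi+\eta),
\end{equation}
which Cox and Kemperman obtained, under moment assumptions, when $f(0)\le0$ and $f''$ is convex. The convexity assumption was later weakened.

{\bf Theorem B} [Ruzankin, 2014]. {\it
Suppose that $f(0)\le0$, $f'$ is locally absolutely continuous, and
\begin{equation}\label{ruz}
f''(-a)+f''(b)\ge f''(-a+c)+f''(b-c)
\end{equation}
for all $a,b>0$ and $0<c<a+b$ for which the four values exist. Then $(\ref{super})$ holds for all independent centered $\xi,\eta$ for which the expectations exist.
}

Inequality (\ref{super}) passes to any number of summands by induction. It fails, however, for $f(y)=-|y|^\rho$ with $1<\rho<2$ and for $f(y)=|y|^\rho$ with $2<\rho<3$. Theorem~A supplies the missing factor for two summands, but iterating it multiplies the constants. For $1<\rho<2$ and $n$ independent centered summands, von Bahr and Esseen (1965) proved the upper bound with constant $2-1/n$. The following theorem improves this to $\tilde C_\rho-(\tilde C_\rho-1)/n$.

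{\bf Theorem C} [Pinelis, 2015a]. {\it
For $1<\rho<2$ and martingale differences $\xi_1,\dots,\xi_n$, $n\ge2$,
$$\E\Big|\sum_{j=1}^n\xi_j\Big|^\rho\le\E|\xi_1|^\rho+\tilde C_\rho\sum_{j=2}^n\E|\xi_j|^\rho,\qquad
\tilde C_\rho=\max_{0<x<1}\big((1-x)^\rho-x^\rho+\rho x^{\rho-1}\big).$$
The constant is the best one in an inequality of this form.
}

Pinelis points out that, for independent summands, $\tilde C_\rho$ is no longer optimal when all $n$ terms carry the same factor. For $\rho>2$, exact upper bounds of Rosenthal type are known; see Pinelis (2015b) and Chen et al.\ (2026). We have not found the sharp analogue of either inequality of Theorem~A in the literature for any $n\ge3$. Our main result gives both, for every $n$. Put
$$\Psi_n(\rho,q)=\frac{\sum_{i=0}^n\binom ni q^i(1-q)^{n-i}|i-nq|^\rho}{n\big(q(1-q)^\rho+q^\rho(1-q)\big)}.$$

{\bf Theorem 1.} {\it
Let $n\ge2$, and let $\xi_1,\dots,\xi_n$ be independent centered random variables with finite moments of order $\rho$. Then
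\begin{align}
\E\Big|\sum_{j=1}^n\xi_j\Big|^\rho&\le\Big(\max_{0<q<1/(2n)}\Psi_n(\rho,q)\Big)\sum_{j=1}^n\E|\xi_j|^\rho\quad\mbox{if }1<\rho<2,\label{up}\\
\E\Big|\sum_{j=1}^n\xi_j\Big|^\rho&\ge\Big(\min_{0<q<1/(2n)}\Psi_n(\rho,q)\Big)\sum_{j=1}^n\E|\xi_j|^\rho\quad\mbox{if }2<\rho<3.\label{low}
\end{align}
The extrema are attained. If $q$ is an extremal point, equality holds when $\P(\xi_j=1-q)=q$ and $\P(\xi_j=-q)=1-q$ for all $j$. The constant in $(\ref{up})$ is greater than $1$ and strictly increases with $n$. The constant in $(\ref{low})$ is less than $1$ and strictly decreases with $n$.
}

Since $\Psi_2(\rho,q)=\psi(\rho,q/(1-q))$, the case $n=2$ is Theorem~A for independent variables. Our proof does not use Theorem~A. It does use independence, and it does not address the bounds in the opposite directions.

Letting $n\to\infty$ gives the sharp form of the lower Rosenthal inequality in the range where its constant is not $1$.

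{\bf Corollary 1.} {\it
Let $2<\rho<3$, and let $\Pi_\lambda$ have the Poisson distribution with mean $\lambda$. For all $n$ and all independent centered $\xi_1,\dots,\xi_n$ with finite moments of order $\rho$,
$$\E\Big|\sum_{j=1}^n\xi_j\Big|^\rho\ge\Big(\min_{\lambda>0}\frac{\E|\Pi_\lambda-\lambda|^\rho}{\lambda}\Big)\sum_{j=1}^n\E|\xi_j|^\rho .$$
No larger constant works for all $n$.
}

{\bf Remark.} By the spherical averaging principle of Pinelis (2022, Theorem~4.1), Theorem~1 and Corollary~1 hold with the same constants in every separable Hilbert space.

Our second result is elementary. It identifies the differentiable functions for which no correcting factor is needed.

{\bf Theorem 2.} {\it
Let $f$ be differentiable on the real line, with $f(0)=0$. Inequality $(\ref{super})$ holds for all independent centered $\xi,\eta$ for which the three expectations are finite if and only if there is a constant $c$ such that, for all $x,y$,
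\begin{equation}\label{crit}
f(x+y)-f(x)-f(y)\ge x\big(f'(y)-f'(0)\big)+y\big(f'(x)-f'(0)\big)+cxy .
\end{equation}
}

Condition (\ref{crit}) is strictly weaker than (\ref{ruz}), even for polynomials; an example follows the proof. Pointwise bounds by terms of mean zero are the usual tool in moment problems such as that of Cox and Kemperman, so the point of Theorem~2 is the necessity.

To prove Theorem~1 we study an extremal family through its first variation. This approach, and the use of a monotone function $u\mapsto\E|1+uW|^r$, follow Pinelis (2015b). Our Lemma~1 plays the same role as the comparison of a sum with a difference for $4<\rho<5$ in Chen et al.\ (2026). Reduction to a binomial law is classical for Bernoulli summands with equal jumps (Hoeffding, 1956). Here the jumps and the probabilities both vary, and the main task is to show that both are equal at an extremum. We use the following known reduction, which rests on writing a centered law as a mixture of two-point laws.

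{\bf Theorem D} [Ruzankin, 2014, Theorem E]. {\it
If $\E F(\xi_1,\dots,\xi_n)\ge0$ for all independent centered $\xi_j$ taking at most two values each, then the same is true for all independent centered $\xi_j$ for which the expectation exists.
}

\section{Proofs}

\subsection{Proof of Theorem 1}

We treat both ranges together. Put $\alpha=\rho-2$, $\beta=\rho-1$, $\eps=3-\rho$, and
$$f(x)=\frac{|x|^\rho}{\rho\beta(2-\rho)},\qquad k(x)=f''(x)=-\frac{|x|^\alpha}{\alpha},\qquad g(x)=\beta f'(x)=xk(x).$$
The function $k$ is even and locally integrable. For $x>0$ we have $k'(x)=-\kappa(x)$, where $\kappa(x)=x^{-\eps}$. So on $(0,\infty)$ the function $k$ is decreasing and strictly convex, and $g$ is strictly concave. We write
$$\phi[a,b]=\frac{\phi(b)-\phi(a)}{b-a},\qquad \phi[a,a]=\phi'(a),\qquad D_t\phi(z)=\phi[z,z+t].$$
Let $K_t=D_tf'$, so that $K_t(z)$ is the mean of $k$ over $[z,z+t]$. Put $K=K_1$ and $B=k-K$. For $x>0$, Jensen's inequality gives
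\begin{equation}\label{B}
B(x)=\int_0^1(1-y)\kappa(x+y)\,dy\ge\tfrac12\kappa(x+\tfrac13).
\end{equation}
Thus $B$ is positive, decreasing and convex on $(0,\infty)$.

Let $S=\sum\xi_j$. Let $C$ be the supremum of $\E|S|^\rho/\sum\E|\xi_j|^\rho$ if $\rho<2$, and the infimum if $\rho>2$. By Jensen's inequality, $1/n\le C\le n^{\rho-1}$. In both cases
\begin{equation}\label{C}
\E f(S)\le C\sum\E f(\xi_j).
\end{equation}
Two identically distributed two-point summands give the ratio $\psi(\rho,z)$, and as $z\downarrow0$,
$$\psi(\rho,z)=1+(2^\beta-1)z^\beta+(2^\beta-1-\rho)z+o(z+z^\beta).$$
Since $2^\beta<1+\rho$ for $2<\rho<3$, we get $C>1$ if $\rho<2$ and $C<1$ if $\rho>2$. In both cases
\begin{equation}\label{Ck}
Ck(x)>k(x),\qquad x\ne0.
\end{equation}

Call a family \emph{extremal} if each $\xi_j$ takes at most two values, not all of them vanish, and (\ref{C}) is an equality. Such a family has at least two nonzero members, because $C\ne1$. We write a nonzero two-point variable as
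$$\xi_j=\pm(Y_j-v_j),\qquad \P(Y_j=d_j)=q_j=1-\P(Y_j=0),$$
where $d_j>0$, $0<q_j\le1/2$ and $v_j=q_jd_j$. We call $d_j$ the jump, and put $u_j=d_j-v_j$ and $S_j=S-\xi_j$.

\medskip
{\bf Step 1. An extremal family exists.}
By Theorem~D there is a sequence of families of at most two-valued variables with $\sum\E|\xi_j|^\rho=1$ and $\E|S|^\rho\to C$. Pass to a subsequence along which, for each $j$, either the values and probabilities of $\xi_j$ converge, or $q_j\to0$ and $\E|\xi_j|^\rho$ converges. In the second case $v_j\to0$, since $q_ju_j^\rho\le1$. As $\E|S_j|^\rho$ is bounded, Minkowski's inequality then gives
\begin{align*}
\E|S|^\rho&=(1-q_j)\E|S_j\mp v_j|^\rho+\E|q_j^{1/\rho}S_j\pm q_j^{1/\rho}u_j|^\rho\\
&=\E|S_j|^\rho+\E|\xi_j|^\rho+o(1).
\end{align*}
Remove these variables one at a time. Let $c$ be the limit of the sum of their moments, and let $S'$ be the sum of the limits of the other variables. Then $C=\E|S'|^\rho+c$. Hence $C\le C(1-c)+c$ if $\rho<2$, and the reverse holds if $\rho>2$. In either case $c=0$, so the limit variables, completed by zeros, form an extremal family.

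\medskip
{\bf Step 2. Conditions for an extremum.}
Take an extremal family and fix $j$. Put $H(x)=Cf(x)-\E f(S_j+x)$ and $h=\E H(\xi_j)$. Apply (\ref{C}) with $\xi_j$ replaced by zero or by a centered variable with values $x<0<y$. This gives $H(0)\ge h$ and $(H(x)-h)/x\le(H(y)-h)/y$. So there is a number $\ell$ such that
$$G_j(x):=H(x)-h-\ell x\ge0\quad\mbox{for all }x.$$
Since $\E G_j(\xi_j)=0$, both $G_j$ and $G_j'$ vanish at the values of $\xi_j$. The function $G_j'$ is locally absolutely continuous, and off a finite set
$$G_j''(x)=Ck(x)-\E k(S_j+x).$$

Suppose that $\xi_j$ is nonzero and has the plus sign. Then $H'(u_j)=H'(-v_j)=H[-v_j,u_j]=\ell$. The first equality says that
\begin{equation}\label{E1}
\E K_{d_j}(S_j-v_j)=CK_{d_j}(-v_j).
\end{equation}
By homogeneity, $\rho H(x)=xH'(x)-\E S_jf'(S_j+x)$. Taking the increment over $[-v_j,u_j]$ gives $\beta\ell=-\E S_jK_{d_j}(S_j-v_j)$. Since $\ell=H'(-v_j)$, we obtain
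\begin{equation}\label{E2}
Cg(v_j)=\E S_jK_{d_j}(S_j-v_j)-\E g(S_j-v_j).
\end{equation}

\medskip
{\bf Step 3. All signs may be taken equal.}

{\bf Lemma 1.} {\it
Let $X,X'$ be independent, centered and finitely valued. Suppose that each takes its least value with probability at least $1/2$. Then $\E f(X-X')\le\E f(X)+\E f(X')$.
}

{\it Proof.} Let $-a$ be the least value of $X$. The function $\E(X-t)_+-\E(-X-t)_+$ vanishes at $t=0$ and is nonnegative for $t\ge a$. On $(0,a)$ its derivative is $\P(X<-t)-\P(X>t)\ge0$ a.e. So it is nonnegative for all $t\ge0$. Hence $\E\phi(X_+)\ge\E\phi(X_-)$ for every continuous convex $\phi$ on $[0,\infty)$. The same holds for $X'$.

Put $M(x,y)=f(x+y)-f(x)-f(y)$. Clarkson's inequality reads $f(x+y)+f(x-y)\le2f(x)+2f(y)$ in both ranges of $\rho$. It implies
$$f(x-y)-f(x)-f(y)\le-\sgn(xy)M(|x|,|y|).$$
Let $w(b)=\E M(X_+,b)-\E M(X_-,b)$. For $b>0$ we have $w''(b)=\E k(X_++b)-\E k(X_-+b)\ge0$. Therefore
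$$\E\,\sgn(XX')M(|X|,|X'|)=\E w(X'_+)-\E w(X'_-)\ge0,$$
and the lemma follows.

\medskip
Renumber, rescale and reflect the extremal family so that $\xi_1$ has the smallest jump, $d_1=1$, and the plus sign. Let $U$ be uniform on $[-v_1,u_1]$ and independent of the family. Since $k$ decreases in $|x|$ and $v_1\le u_1$, every bounded $\zeta$ with density at most $1/(2u_1)$ satisfies
\begin{equation}\label{bath}
\E k(\zeta)\le\frac1{u_1}\int_0^{u_1}k(x)\,dx\le\E k(U).
\end{equation}
On the other hand, (\ref{E1}) and (\ref{Ck}) give
\begin{equation}\label{gain}
\E k(S_1+U)=C\E k(U)>\E k(U).
\end{equation}
Put $Q(X)=\max_x\P(x\le X<x+1)$. The density of $S_1+U$ is at most $Q(S_1)$, so $u_1Q(S_1)>1/2$. Since $u_1=1-q_1$, it follows that $Q(S)>1/2$.

We now use a standard device from the theory of concentration functions. Write $Y_j=d_jI_jI_j'$, where $I_j,I_j'$ are independent indicators with means $2q_j$ and $1/2$. Consider a sum of some of the variables $Y_j-v_j$. Given that at least one of the corresponding $I_j$ equals $1$, the sum falls in any interval $[x,x+1)$ with probability at most $1/2$. Otherwise it takes its least value. Its other values exceed the least one by at least $1$. So if $Q>1/2$ for this sum, its least value has probability greater than $1/2$.

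Write $S=X-X'$, where $X$ collects the summands with the plus sign. Both $Q(X)$ and $Q(X')$ are at least $Q(S)>1/2$. By Lemma~1 and (\ref{C}),
$$C\sum\E f(\xi_j)=\E f(S)\le\E f(X)+\E f(X')\le C\sum\E f(\xi_j).$$
So the family remains extremal when the summands with the minus sign are replaced by zeros.

From now on we consider an arbitrary extremal family with plus signs only, normalized as above. For its zero members we put $d_j=1$ and $q_j=v_j=0$. Let $\xi_2$ have the largest jump among the nonzero members other than $\xi_1$. Put
$$d=d_2\ge1,\qquad L=K_d,\qquad m=\sum v_j,\qquad s=1-m.$$
Given that $I_j=1$ for some $j\ne1$, the density of $S_1+U$ is at most $1/2$. Otherwise $S_1=v_1-m$. Hence (\ref{bath}) and (\ref{gain}) force $K(-m)>\E k(U)\ge K(0)$. For $m\ge1$ we would have $K(-m)=K(m-1)\le K(0)$. Thus $m<1$. Any sum of some of the $Y_j$, minus $m$, takes its values in
$${\cal Z}=\{-m\}\cup[s,\infty),\qquad s>0.$$

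\medskip
{\bf Step 4. A bound on $m$ and its consequences.}
The function $G_1$ is smooth near its minimum point $-v_1$, and (\ref{E2}) can be rewritten as
$$\E S_1B(S_1-v_1)=-v_1G_1''(-v_1)\le0.$$
The only negative value of $S_1$ is $v_1-m$. Its probability $p$ satisfies $p\ge1-\sum q_j\ge s$, and $\E(S_1)_+=p(m-v_1)$. Let $\E^*$ denote expectation with density $(S_1)_+/\E(S_1)_+$. The last display says that $B(-m)\ge\E^*B(S_1-v_1)$. Also,
$$\E^*(S_1-v_1+m)=\frac{\E S_1^2}{p(m-v_1)}=\frac{\sum_{j\ne1}u_jv_j}{p(m-v_1)}\le\frac ds.$$
Since $B$ is convex and decreasing on $(0,\infty)$, we conclude that
\begin{equation}\label{apr}
B(-m)\ge B(d/s-m).
\end{equation}
The next lemma is purely analytic and is proved in Appendix~A.

{\bf Lemma 2.} {\it
Let $0<m<1$, $s=1-m$ and $d\ge1$ satisfy $(\ref{apr})$, and let $L=K_d$. Then:

{\rm(a)} $m<1/2$, and $m<1/3$ if $\rho>2$;

{\rm(b)} $k(m)-k(s)\ge-K[s,d-m]$;

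{\rm(c)} $D_1K(-m)\le K[s,d-m]$;

{\rm(d)} the function $\Lambda(t)=\beta K_t(-m)-K(t-m)$ satisfies $\Lambda(t)\ge\Lambda(t')$ whenever $1\le t\le t'$ and $t'\ge d$;

{\rm(e)} $-(d-1)D_dK(z)\ge\beta\big(K(z)-L(z)\big)\ge0$ for $z\ge-m$.
}

We claim that $\phi=K$ and $\phi=L$ have the property
\begin{equation}\label{P}
D_t\phi(z)\le D_d\phi(z')\quad\mbox{for }1\le t\le d\mbox{ and }z\le z'\mbox{ in }{\cal Z}.
\end{equation}
Both functions are convex on $(0,\infty)$, which settles the case $z\ge s$. Both satisfy $D_1\phi(-m)\le\phi[s,d-m]$: for $K$ this is (c), and $dL(z)-K(z)=\int_1^dk(z+y)\,dy$ is convex on $(-1,\infty)$. Subtract from $\phi$ its secant through $s$ and $d-m$ (its tangent if $d=1$); this does not affect (\ref{P}). Then $\phi(-m)\ge0$, $\phi\le0$ on $[s,d-m]$ with equality at the ends, and $\phi\ge0$ to the right of $d-m$. So
$$D_t\phi(-m)\le-\phi(-m)/d=D_d\phi(-m)\le0\le D_d\phi(s),$$
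which proves (\ref{P}).

Put $T=\sum_{j\ge3}Y_j$ and $Z=T-m$. Then $S_1-v_1=Z+Y_2$ and $S_2-v_2=Z+Y_1$.

{\bf Lemma 3.} {\it
Let $\phi$ satisfy $(\ref{P})$, be strictly concave on $[-m,0]$, and have $C\phi(-m)\ge\phi(-m)$. Suppose that $0\le v_1\le v_2<m$ and $\E\phi(Z+Y_1)=C\phi(-v_2)$. Then $\E\phi(Z+Y_2)\ge C\phi(-v_1)$, with strict inequality if $v_1<v_2$.
}

{\it Proof.} Put $\theta=-\E D_d\phi(Z)$. Starting from $-m$, add the variables $Y_3,\dots,Y_n,Y_1$ one at a time. Adding $Y_j$ to the current sum $Z'\le Z$ changes the expectation of $\phi$ by $v_j\E D_{d_j}\phi(Z')\le-v_j\theta$. Hence
$$C\big(\phi(-m)-\phi(-v_2)\big)\ge\phi(-m)-\E\phi(Z+Y_1)\ge(m-v_2)\theta.$$
By concavity, $C(\phi(-v_2)-\phi(-v_1))\ge(v_2-v_1)\theta$, strictly if $v_1<v_2$. To finish, add the inequality
$$\E\phi(Z+Y_2)-\E\phi(Z+Y_1)=v_2\E D_d\phi(Z)-v_1\E D_1\phi(Z)\ge-(v_2-v_1)\theta.$$

\medskip
{\bf Step 5. All jumps are equal.}
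Suppose that $d>1$. We first show that $v_1>v_2$. For $x\ge u_1$ we have $S_1+x\ge s>0$ and
$$x^{-\alpha}G_1''(x)=Ck(1)-\E k(1+S_1/x).$$
This expression is nonnegative at the minimum point $x=u_1$. It strictly increases in $x$, because $k$ is strictly convex on $(0,\infty)$ and $S_1$ is centered and nonzero. Hence $G_1'(d-v_1)>0=G_1'(-v_1)$, that is,
$$\E L(Z+Y_2)<CL(-v_1).$$
For $-m<z<0$ we have $L''(z)=(k'(z+d)-k'(z))/d<0$. If $v_1\le v_2$, then by (\ref{Ck}), (\ref{E1}) and (\ref{P}) Lemma~3 applies to $\phi=L$ and contradicts the last display. So $v_1>v_2$.

We now show that this is incompatible with (\ref{E2}). Note that $D_1L=D_dK$. Put $R=T-\E T$ and
$$\chi=-\E D_dK(Z),\qquad N_1=u_1\chi+\beta\E K(Z),\qquad N_2=u_2\chi+\beta\E L(Z).$$
For any function $\phi$,
$$\E\phi(z+Y_j)=\phi(z)+v_jD_{d_j}\phi(z),\qquad \E\xi_j\phi(z+Y_j)=u_jv_jD_{d_j}\phi(z).$$
Since $S_1=R+\xi_2$ and $S_2=R+\xi_1$, equations (\ref{E2}) for $j=1,2$ become
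\begin{align}
Cg(v_1)&=\E RK(Z+Y_2)-\E g(Z)-v_2N_2,\label{W1}\\
Cg(v_2)&=\E RL(Z+Y_1)-\E g(Z)-v_1N_1.\label{W2}
\end{align}
By Lemma~2(e), $\chi\ge0$. As $u_2-u_1>d-1$, the same statement gives $N_1\le N_2$.

The difference of the first terms on the right of (\ref{W1}) and (\ref{W2}) is $\E R\Upsilon(Z)$, where
$$\Upsilon=K-L-(v_1-v_2)D_dK.$$
This function is nonincreasing on ${\cal Z}$. Indeed, $D_dK$ is nondecreasing there by (\ref{P}). Next, $(K-L)'=D_1k-D_dk\le0$ on $(0,\infty)$. Finally, $D_1(K-L)(-m)=D_1K(-m)-D_dK(-m)\le0$, again by (\ref{P}). Since $R=Z-\E Z$, it follows that $\E R\Upsilon(Z)\le0$. Subtracting (\ref{W2}) from (\ref{W1}), we get
\begin{equation}\label{s1}
C\big(g(v_1)-g(v_2)\big)\le(v_1-v_2)N_2.
\end{equation}

For a bound in the other direction, note that $K(Z+Y_2)\le K(Z)$ by Lemma~2(e). Also $g(Z)+g(m)-TK(Z)=T\Lambda(T)$, where the right side is read as $0$ when $T=0$. So (\ref{W1}) gives
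\begin{equation}\label{mid}
g(m)-Cg(v_1)\ge v_2N_2+\E[T\Lambda(T)]+\E T\cdot\E K(Z+Y_2).
\end{equation}
By Lemma~2(d),
$$\E[T\Lambda(T)]=\sum_{j\ge3}v_j\E\Lambda(T-Y_j+d_j)\ge\E T\cdot\E\Lambda(T+d).$$
Moreover, $K_{T+d}(-m)\ge L(Z)$. This is an equality if $T=0$. Otherwise $Z\ge s>m$, and every value of $k$ on $[-m,Z]$ is at least every value on $[Z,Z+d]$. Thus $\Lambda(T+d)\ge\beta L(Z)-K(Z+d)$. We also have
$$\E K(Z+Y_2)-\E K(Z+d)=(1-q_2)d\chi=u_2\chi.$$
So the right side of (\ref{mid}) is at least $(v_2+\E T)N_2=(m-v_1)N_2$. Since $Cg(m)\ge g(m)$, we obtain
\begin{equation}\label{s2}
C\big(g(m)-g(v_1)\big)\ge(m-v_1)N_2.
\end{equation}
But $0<v_2<v_1<m$, so (\ref{s1}) and (\ref{s2}) contradict the strict concavity of $g$. Hence $d=1$.

\medskip
{\bf Step 6. All probabilities are equal.}
Now $d_j=1$ for all $j$. Put
$$V(z)=\int_0^1(1-y)k(z+y)\,dy=f(z+1)-f(z)-f'(z).$$
For $-m<z<0$ we have $V''(z)=k(z+1)-k(z)-k'(z)<0$. By (\ref{Ck}), $CV\ge V$.

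To check (\ref{P}) for $V$, let $\delta(z)=k(z)-2k(z+1)+k(z+2)$. Lemma~2(b) with $d=1$ says that $\delta(-m)\ge0$. On $(-m,0)$ we have $\delta'(z)=\kappa(-z)+2\kappa(z+1)-\kappa(z+2)>0$, and on $(0,\infty)$ we have $\delta>0$. Therefore
$$D_1V(s)-D_1V(-m)=\int_0^1(1-y)\delta(y-m)\,dy\ge0.$$
Together with the convexity of $V$ on $(0,\infty)$, this gives (\ref{P}).

For every $j$, including the zero members, Taylor's formula at $-v_j$ yields
$$CV(-v_j)-\E V(S_j-v_j)=G_j(1-v_j)\ge0,$$
with equality if $v_j>0$. Suppose that two of the $v_j$ differ, and renumber so that $0\le v_1<v_2$. There are at least two nonzero members, so $v_2<m$. Lemma~3 with $\phi=V$ then gives $G_1(1-v_1)<0$, which is impossible.

So all $q_j$ equal $q=m/n$. By Lemma~2(a), $0<q<1/(2n)$, and $C=\Psi_n(\rho,q)$. Every value of $\Psi_n$ is the moment ratio of some family. This proves (\ref{up}), (\ref{low}) and the statement on equality.

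Finally, the constants are monotone in $n$, since a zero summand can be added. If they coincided for $n$ and $n+1$, there would be an extremal family of $n+1$ variables with plus signs and a zero member. We have just excluded this. Theorem~1 is proved.

\subsection{Proof of Corollary 1}

Let $C_n=\Psi_n(\rho,\lambda_n/n)$, $0<\lambda_n<1/2$, be the constant in (\ref{low}). The best constant valid for all $n$ is $C_\infty=\lim C_n<1$. If $nq\to\lambda>0$ as $n\to\infty$, then Poisson's theorem and the boundedness of the fourth moments give
$$\Psi_n(\rho,q)\to\E|\Pi_\lambda-\lambda|^\rho/\lambda.$$
So $C_\infty$ is at most this ratio for every $\lambda>0$, with equality at any positive limit point of $(\lambda_n)$. If $\lambda_n\to0$ along a subsequence, the term $i=1$ in the numerator of $\Psi_n$ alone gives $C_\infty\ge1$, which is false. Hence a positive limit point exists, and the corollary follows.

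\subsection{Proof of Theorem 2}

Subtracting a linear function, we may assume that $f'(0)=0$. For independent centered variables with at most two values, the right side of (\ref{crit}) has mean zero. Sufficiency now follows from Theorem~D.

For necessity, put $M(x,y)=f(x+y)-f(x)-f(y)$,
$$W(x,y)=M(x,y)-xf'(y)-yf'(x),\qquad r(t)=f'(t)/t.$$
Let $\eta$ be centered and two-valued, and let $\xi$ be centered with values $x$ and $-\delta x$. Divide $\E M(\xi,\eta)\ge0$ by $\delta$ and let $\delta\downarrow0$. This gives $\E[M(x,\eta)-xf'(\eta)]\ge0$. Taking $\eta$ with values $y\ne0$ and $-\delta y$, we get
$$W(x,y)+xy\,r(-\delta y)\ge o(1),\qquad\delta\downarrow0.$$
The choices $x,y=\pm1$ show that $r$ is bounded near $0$. Let $c_-$ and $c_+$ be limit points of $r$ at $0$ from the left and from the right. Since $W$ is symmetric, $W+c_-xy\ge0$ when $x>0$ or $y>0$, and $W+c_+xy\ge0$ when $x<0$ or $y<0$. Hence (\ref{crit}) holds with $c=-\max(c_-,c_+)$. Theorem~2 is proved.

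\medskip
{\bf Example.} Let $f^{(4)}(x)=1-2.6x^2+x^4$, with $f$ and its first three derivatives vanishing at $0$. By Taylor's formula, $W(x,y)=\frac14x^2y^2\,\E f^{(4)}(\zeta)$. Here $\zeta=x\tau+y\tau'$, and $\tau,\tau'$ are independent with density $2(1-u)$ on $[0,1]$. With $t=xy/(x^2+y^2)\in[-\frac12,\frac12]$,
$$\frac{\E\zeta^4}{(\E\zeta^2)^2}=10.8\,\frac{2+4t+t^2}{(3+4t)^2}\ge1.8.$$
Since $1-2.6\sigma+1.8\sigma^2>0$ for all $\sigma$, condition (\ref{crit}) holds with $c=0$. However,
$$f''(0)+f''(2h)-2f''(h)=h^2\big(1-\tfrac{91}{30}h^2+\tfrac{31}{15}h^4\big)$$
is negative for $h^2=3/4$. So (\ref{ruz}) fails for $b=2h$, $c=h$ and small $a$.

\section*{Appendix A. Proof of Lemma 2}

For $0<a\le b$ let $A(a,b)=-k[a,b]$, the mean of $\kappa$ over $[a,b]$. Then
\begin{equation}\label{A}
\kappa(b)\le A(a,b)\le\sqrt{\kappa(a)\kappa(b)},\qquad\mbox{and}\quad\alpha A(a,b)\le\kappa(b)\ \mbox{ if }\alpha>0.
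\end{equation}
The second inequality is Jensen's, since $0<\eps<2$ and the mean of $x^{-2}$ is $1/(ab)$. The third follows from $a^\alpha\ge ab^{\alpha-1}$.

Put $\Delta=k(m)-k(s)$ and $\bar A=-K[s,d-m]$. Then $\bar A$ is the mean over $[s,d-m]$ of the decreasing function $-K'(x)=A(x,x+1)$. Since $\beta K(-m)=mk(m)+sk(s)$,
\begin{equation}\label{id}
\beta B(-m)=(\alpha+s)\Delta-s^\alpha.
\end{equation}

(a) By (\ref{apr}), $B(-m)>0$. If $m\ge1/2$, then $k\ge k(m)$ on $[-m,s]$, so $B(-m)\le0$. Thus $m<1/2$ and $\Delta>0$.

Let $\rho>2$ and suppose that $m\ge1/3$. Then $m\ge s/2$, so
$$\Delta\le(s-m)\kappa(m)\le(s/2)^\alpha,\qquad \alpha+s\le\alpha+\tfrac23\le1+\alpha\ln2\le2^\alpha.$$
Now (\ref{id}) gives $B(-m)\le0$, a contradiction.

(b) If $\rho<2$, then (\ref{id}) gives $s\Delta>s^\alpha$. So $\Delta>\kappa(s)\ge\bar A$.

Let $\rho>2$, so that $0<\eps<1$ and $s>2/3$. For $x\ge s$ we have $x(x+1)\ge(x+m)^2$. By (\ref{A}), $A(x,x+1)\le\kappa(x+m)$, and therefore $\bar A\le A:=A(1,d)$.

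By (\ref{A}), $2sA\le s+s\kappa(d)$. Also $(\alpha-s)A\le(1-s-s\eps)\kappa(d)$, because this inequality is linear in $A$ and holds at both ends of the range $\kappa(d)\le A\le\kappa(d)/\alpha$. Adding the two gives
\begin{equation}\label{Aup}
(\alpha+s)A\le s+(1-s\eps)\kappa(d).
\end{equation}
On the other hand, $d/s-m+1/3\le3d/2$. So (\ref{id}), (\ref{apr}) and (\ref{B}) give
\begin{align*}
(\alpha+s)\Delta&\ge s^{1-\eps}+(1-\eps/2)(3/2)^{-\eps}\kappa(d)\\
&\ge s+\eps s\ln(1/s)+(1-0.91\eps)\kappa(d),
\end{align*}
where we used $1/2+\ln(3/2)<0.91$. The function $s+s\ln(1/s)$ increases on $[2/3,1]$ and exceeds $0.93$ at $2/3$. Since $\kappa(d)\le1$, the last expression is at least the right side of (\ref{Aup}). Hence $\Delta\ge A\ge\bar A$.

(c) Using $2s+m=s+1$ and (b), we find
\begin{align*}
\beta\big(K(-m)-K(s)\big)&=g(m)+2g(s)-g(s+1)\\
&=m\Delta+(s+1)A(s,s+1)\ge2\bar A.
\end{align*}
Since $\beta<2$, this proves (c).

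(d) Put $\Delta_t=(k(m)-k(t-m))/t$. Then $\Lambda(t)=B(t-m)+m\Delta_t$. Let $t<t'$, and put
$$a=-k[t-m,t'-m],\qquad \bar a=-K[t-m,t'-m].$$
We have $\bar a\le a$ because $B$ decreases. We have $\bar a\le\bar A\le\Delta$ by the convexity of $K$ on $(0,\infty)$ and (b). Hence
$$t\Delta_t=\Delta+k(s)-k(t-m)\ge\bar a+(t-1)a\ge t\bar a.$$
Since $t'\Delta_{t'}=t\Delta_t+(t'-t)a$, it follows that
$$\Lambda[t,t']=-(a-\bar a)+\frac m{t'}(a-\Delta_t)\le-\Big(1-\frac m{t'}\Big)(a-\bar a)\le0.$$

(e) We may assume that $d>1$. Put $a=z+1$ and $b=z+d$. Let $\mu_1,\mu_2,\mu_3$ be the means of $k$ over $[z,a]$, $[a,b]$, $[b,b+1]$. Since $|z|\le a$, we have $\mu_1\ge\mu_2\ge\mu_3$. Moreover,
$$-D_dK(z)=\frac{\mu_1-\mu_3}d,\qquad K(z)-L(z)=\frac{d-1}d(\mu_1-\mu_2)\ge0.$$
It remains to show that $\mu_1-\mu_3\ge\beta(\mu_1-\mu_2)$. This is clear if $\rho<2$.

Let $\rho>2$. Since $\beta\mu_2=g[a,b]=k(b)-aA(a,b)$, the required inequality is
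\begin{equation}\label{last}
B(b)+J\ge aA(a,b),\qquad J=\int_0^1|a-y|^\alpha dy.
\end{equation}
By (a), $b>2/3$. So (\ref{B}) gives
$$B(b)\ge\frac12\Big(1-\frac\eps{3b}\Big)\kappa(b)\ge\frac\beta4\kappa(b).$$
If $a\le1$, then $J\ge a^2\kappa(a)/\beta$. By the inequality of arithmetic and geometric means and (\ref{A}),
$$B(b)+J\ge a\sqrt{\kappa(a)\kappa(b)}\ge aA(a,b).$$
If $a>1$, concavity gives $(1-y/a)^\alpha\ge1-1/a+(1-y)^\alpha/a$ for $0\le y\le1$. So $J\ge(a-1)\kappa(a)+\kappa(a)/\beta$, and in the same way
$$B(b)+J\ge(a-1)\kappa(a)+\sqrt{\kappa(a)\kappa(b)}\ge aA(a,b).$$
This proves (\ref{last}) and the lemma.

\begin{thebibliography}{9}

\bibitem{vBE} von Bahr, B., Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Ann. Math. Statist. 36, 299--303.

\bibitem{Chen} Chen, X., Hu, H., Hu, Y., Li, J., Wang, W., Yang, L. (2026). The completion of the exact Rosenthal bound and the transition at the fourth moment. arXiv:2612.42521.

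\bibitem{CK} Cox, D.C., Kemperman, J.H.B. (1983). On a class of martingale inequalities. J. Multivariate Anal. 13, 328--352.

\bibitem{H} Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. Ann. Math. Statist. 27, 713--721.

\bibitem{Pa} Pinelis, I. (2015a). Best possible bounds of the von Bahr--Esseen type. Ann. Funct. Anal. 6, no.~4, 1--29.

\bibitem{Pb} Pinelis, I. (2015b). Exact Rosenthal-type bounds. Ann. Probab. 43, 2511--2544.

\bibitem{Pc} Pinelis, I. (2022). Multidimensional probability inequalities via spherical symmetry. arXiv:2210.04391.

\bibitem{R} Ruzankin, P.S. (2014). On Cox-Kemperman moment inequalities for independent centered random variables. arXiv:1401.1007.

\end{thebibliography}

\end{document}
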